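\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}_2}
\newcommand{\PPAD}{\textsf{PPAD}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{The Complexity of Omnipredicting Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnipredictor for Single-Index Models (SIMs) competes with the best linear predictor under every matching loss at once. Such predictors underlie the first agnostic learning algorithm for SIMs, and it was recently shown that some omnipredictor is always itself a SIM. We prove that finding one is \PPAD-hard. More strongly, for every constant $k$, it is \PPAD-hard to find $k$ directions such that each loss is served by some function of one of them. In contrast, a mixture of $d+1$ SIMs can be found in polynomial time in dimension $d$. This algorithm needs no norm bound and no moment assumption. It also gives a proper agnostic learner for SIMs whose sample complexity is $O(d/\epsilon^2)$, regardless of the norm of the weights.
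\end{abstract}

\section{Introduction}

A Single-Index Model (SIM) predicts a label $y\in[0,1]$ from features $\x\in\R^d$ by applying a monotone activation to one linear score $\w\cdot\x$. If the activation $g'$ is known, the weights can be fitted by minimizing a convex function, the matching loss $\Loss_g$. If the activation is unknown and the labels are arbitrary, then different matching losses select different weights, and it is unclear which loss to minimize.

Gollakota, Gopalan, Klivans and Stavropoulos \cite{GGKS23} addressed this by handling all of the losses together. They used an \emph{omnipredictor} \cite{GKRSW22,GHKRW23}: one predictor which, for every activation, can be post-processed to have matching loss within $\epsilon$ of the best linear predictor of norm at most $B$. They showed that it has squared error $O(B\sqrt{\lambda\,\opt})+\epsilon$, where $\opt$ is the error of the best SIM with a $1$-Lipschitz activation and $\lambda$ bounds the second moments of $\x$. Their predictor comes from a boosting procedure and is not a SIM, and its cost grows polynomially with $B$ and $\lambda$.

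How simple can an omnipredictor be? Hu, Tian and Yang \cite{HTY25} gave an efficient construction from about $1/\epsilon^2$ SIMs and asked whether one SIM is enough. Bateni et al.\ \cite{BHHJT26} proved that one SIM is always enough, even with $\epsilon=0$, and left its efficient computation open. Our main result shows that efficient algorithms cannot find one index, or any constant number of them.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{inf:main}
Fix any $k\ge1$. Unless \PPAD{} has randomized polynomial-time algorithms, no algorithm running in time $\poly(d,B,1/\epsilon)$ can find $\w_1,\dots,\w_k$ such that, for every matching loss, some function of some score $\w_h\cdot\x$ comes within $\epsilon$ of the best linear predictor of norm at most $B$. This holds for features in the unit ball, binary labels and $1$-Lipschitz activations.
\end{theorem}

The task in this theorem is weaker than proper omniprediction. The algorithm only outputs directions. The index $h$ and the function applied to it may be chosen after the loss is known, and the function need not be monotone. So the theorem rules out single SIMs, randomized mixtures of $k$ SIMs, and lists of $k$ SIMs from which each user picks one.

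The source of the hardness is unusual for a learning problem. Each loss on its own is a convex program, and a common solution always exists. We show that locating the common solution requires computing a Nash equilibrium.

With $d+1$ indices the problem becomes tractable, and the assumptions on norms and moments can be dropped as well.

\begin{theorem}[Informal, see Theorem~\ref{thm:alg}]
There is a polynomial-time algorithm that draws $O(d/\epsilon^2)$ examples from an arbitrary distribution and outputs a mixture of $d+1$ SIMs. For every matching loss with bounded link, its expected loss is within $\epsilon$ of that of every linear predictor, of any norm.
\end{theorem}

The squared loss is a single objective, so for it we can keep just the best of the $d+1$ components. This strengthens the main theorem of \cite{GGKS23}: the hypothesis is a SIM, and neither the number of examples nor the running time depends on $B$ or $\lambda$.

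\begin{theorem}[Informal, see Theorem~\ref{thm:agnostic}]
There is a polynomial-time algorithm that draws $O(d/\epsilon^2)$ examples and outputs a SIM with expected squared error $O(\opt+B\sqrt{\lambda\,\opt})+\epsilon$.
\end{theorem}

The proof of Theorem~\ref{inf:main} has three steps. First, we build a distribution on which the regret of a direction $u$ against a comparator $v$, under an activation tailored to $v$, is controlled by a prescribed sum of ratios of affine functions. Second, we show that such sums approximate $F(u)\cdot(v-u)$ for any polynomial vector field $F$. A single-index omnipredictor therefore solves a variational inequality. Third, we design a field for which any $k$ points that jointly solve the inequality contain an equilibrium of a given game.

\subsection{Background and Relation to Prior Work}

Matching losses go back to \cite{AHW95}, and efficient learning of well-specified SIMs to the Isotron algorithm \cite{KS09,KKKS11}. Omnipredictors were introduced in \cite{GKRSW22}. For matching losses they follow from calibration together with multiaccuracy \cite{GHKRW23}.

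The closest works are \cite{HTY25} and \cite{BHHJT26}. The former observed that the iterates of an Isotron-type method together form an omnipredictor, with cost polynomial in the norm bound. Our algorithm builds on this observation. It replaces gradient steps by the ``ellipsoid against hope'' method of Papadimitriou and Roughgarden \cite{PR08}, which gives exact multiaccuracy on the sample. The latter work proves that, for bounded features and any compact family of continuous monotone activations, one SIM is an exact omnipredictor. The problem in Theorem~\ref{inf:main} thus always has a solution with $k=1$. We know of no earlier computational lower bound for it.

The third step of our reduction adapts a technique from the study of sparse correlated equilibria. Foster, Golowich and Kakade \cite{FGK23} repeat a game many times, add the ``kibitzer'' player of Borgs et al.\ \cite{BCIKMP08}, and let a deviating player infer which component of a mixture is being played. Versions for extensive-form games appear in \cite{AKSZ24,PR24}. We give a self-contained version for variational inequalities. The first two steps, which embed an arbitrary polynomial vector field in a regression problem, are new to our knowledge.

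\paragraph{Limitations and directions for future work.}
We do not determine whether the error $B\sqrt{\lambda\,\opt}$ is optimal for efficient algorithms, a question raised in \cite{GGKS23}. Our lower bound concerns predictors that use one index at a time. It does not cover joint functions of several scores, such as averages of post-processed predictions. Finally, there is a wide gap between the number of indices that we rule out and the $d+1$ that suffice.

\subsection{Preliminaries}

Throughout, $D$ is a distribution over $\R^d\times[0,1]$, and $\ex_S$ is the average over a sample $S$. A SIM is a function $p(\x)=\rho(\w\cdot\x)$ with $\rho:\R\to[0,1]$ non-decreasing. We write $\err(p)=\ex_D[(y-p(\x))^2]$. Real inputs are given to an algorithm to any precision it requests.

\begin{definition}[Matching Losses]
Let $\G_A$ be the set of functions $g(t)=\int_0^t g'$ whose activation $g'$ is continuous and non-decreasing, equals $0$ on $(-\infty,-A]$, and equals $1$ on $[A,\infty)$. For $g\in\G_A$ and $c:\R^d\to\R$, define
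\[
\ell_g(y,t)=g(t)-yt,\qquad \Loss_g(c\,;D)=\ex_D[\ell_g(y,c(\x))].
\]
We write $\Loss_g(\w\,;D)$ when $c(\x)=\w\cdot\x$. The link of $g$ is $f'(p)=\min\{t\in[-A,A]:g'(t)\ge p\}$.
\end{definition}

The link is non-decreasing and satisfies $g'(f'(p))=p$. Also $\ell_g\ge-A$, so $\Loss_g$ is always defined, possibly as $+\infty$.

\begin{definition}[Omnipredicting Lists]
Vectors $\w_1,\dots,\w_k$ form an \emph{$(\epsilon,B)$-list} for $D$ if, for every $g\in\G_B$ with $g'$ $1$-Lipschitz, there are $h\in[k]$ and a measurable $\phi:\R\to\R$ such that
\[
\Loss_g(\phi(\w_h\cdot\x)\,;D)\le\min_{\|\w\|_2\le B}\Loss_g(\w\,;D)+\epsilon.
\]
\end{definition}

If a randomized mixture of $k$ SIMs is an omnipredictor, then its directions form such a list, because for each loss some component is at least as good as the average.

We reduce from the following problem.

\begin{theorem}[Rubinstein \cite{Rub18}]\label{thm:nash}
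There is a constant $\gamma\in(0,1)$ for which the following is \PPAD-hard. Given rational affine functions $c_1,\dots,c_n:[-1,1]^n\to[-1,1]$, find a \emph{$\gamma$-equilibrium}, that is, a point $\xi\in[-1,1]^n$ with
\[
c_j(\xi)(\xi_j-s)\le\gamma\qquad\text{for all } j\in[n],\ s\in\{\pm1\}.
\]
\end{theorem}

The original statement concerns constant-approximate Nash equilibria of polymatrix games with degree three and two actions per player. To obtain the form above, encode the mixed strategy of player $j$ by its mean $\xi_j\in[-1,1]$. The gain from switching to action $s$ is then $c_j(\xi)(\xi_j-s)$ for an affine $c_j$, which we rescale by a constant.

\section{Encoding Vector Fields in Matching Losses}\label{sec:encoding}

In this section we show that omnipredicting lists solve variational inequalities. We identify an affine function $a$ on $\R^m$ with its coefficient vector in $\R^{m+1}$, so that $a(u)=a\cdot(1,u)$. The constant function $1$ corresponds to the basis vector $e_0$.

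\begin{definition}[Ratio Systems]
A \emph{ratio system} on $\R^m$ consists of rational affine functions $a_i$ for $1\le i\le N_1$, and pairs of rational affine functions $(P_i,Q_i)$ for $N_1<i\le N$. Put
\[
U_\eta=\{u:|a_i(u)|\le1-2\eta\text{ for all }i\le N_1\},\qquad U=U_0.
\]
We require that $U\subseteq[-1,1]^m$, and that $|P_i|\le1$ and $\frac12\le Q_i\le\frac32$ on $[-1,1]^m$. The \emph{payoff} of the system is $\Pi=\sum_{i>N_1}\Pi_{P_i,Q_i}$, where
\[
\Pi_{P,Q}(u,v)=\frac{P(u)}{Q(u)}\,Q(v)-P(v).
\]
\end{definition}

\begin{theorem}[Lists Solve Ratio Systems]\label{thm:encode}
Consider a ratio system whose coefficient vectors have norm at most an integer $R$, and a rational $0<\eta\le\frac1{8(N+1)}$. One can compute $B,1/\epsilon\le\poly(m,N,R,1/\eta)$ and efficiently sample a distribution $D$, with features in the unit ball of $\R^{m+1}$ and labels in $\{0,1\}$, with the following property. For every $v\in U_\eta$, every $(\epsilon,B)$-list for $D$ contains a nonzero multiple of a vector $(1,u)$ such that
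\[
u\in U\qquad\text{and}\qquad\Pi(u,v)\ge-\eta.
\]
\end{theorem}

We describe the distribution here and analyze it in Appendix~\ref{app:encoding}. Set
\begin{equation}\label{eq:params}
\theta_i=\frac{i}{N+1},\qquad\tau=\frac{\eta}{4N},\qquad\delta=\frac{\eta^3}{2N},\qquad\epsilon=\frac{\delta\tau\eta}{8N}.
\end{equation}
Choose a group $i\in[N]$ uniformly at random.
\begin{itemize}
\item (Guard groups, $i\le N_1$.) Draw independent uniform $s\in\{\pm1\}$ and $\zeta\in[-1,1]$. Let
\[
\x=\big(10i+s(1-\eta)\big)e_0+\zeta a_i,\qquad y\sim\mathrm{Bernoulli}(\theta_i+s\eta).
\]
\item (Signal groups, $i>N_1$.) Draw $(z_1,z_2)$ uniformly from the unit disk. Let
\[
\x=10i\,e_0+z_1Q_i+\tau z_2P_i,\qquad y\sim\mathrm{Bernoulli}\big(\theta_i+\delta(z_1+z_2)\big).
\]
\end{itemize}
Finally, divide $\x$ by $X=10N+10+2R$, and set $B=X(m+1)$.

A direction outside $U$ confuses the two halves of some guard group, which is too costly. In a signal group, the score of $(1,u)$ reveals $z_1+\tau\frac{P_i(u)}{Q_i(u)}z_2$, so its predictive value is governed by the ratio $P_i(u)/Q_i(u)$. The groups occupy separate ranges of scores and of label means. An activation can therefore have a different slope on each group, and we use these slopes to introduce the factors $Q_i(v)$.

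Ratio systems look special, but they can express every polynomial vector field.

\begin{lemma}[Polynomial Fields from Ratios]\label{lem:poly}
Let $F:\R^m\to\R^m$ be a polynomial map of degree at most $K\ge1$, with rational coefficients whose absolute values sum to at most an integer $M\ge1$. One can compute $\kappa\ge(2^KM)^{-O(K)}$ and $(2m)^{O(K)}$ pairs $(P_i,Q_i)$, bounded as in the definition of a ratio system, such that
\[
\big|\Pi(u,v)-\kappa\,F(u)\cdot(v-u)\big|\le\kappa\qquad\text{for all }u,v\in[-1,1]^m.
\]
The running time is polynomial in the input length and in $(2m)^K$.
\end{lemma}

\section{Hardness of Finding Few Indices}\label{sec:hard}

We now state our main result.

\begin{theorem}[Hardness of Omnipredicting Lists]\label{thm:main}
Fix $k\ge1$. Suppose an algorithm is given $\epsilon$, $B$ and samples from any distribution $D$ with features in the unit ball of $\R^d$ and labels in $\{0,1\}$. Suppose it runs in time $\poly(d,B,1/\epsilon)$ and, with probability at least $2/3$, outputs an $(\epsilon,B)$-list for $D$ of length at most $k$. Then every problem in \PPAD{} can be solved in randomized polynomial time.
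\end{theorem}

By Section~\ref{sec:encoding}, a list gives $k$ points such that, for each $v$, one of them nearly satisfies $F(u)\cdot(u-v)\le0$. This is weaker than a solution of the variational inequality, since different points may answer different $v$. The next lemma constructs a field for which that freedom does not help.

\begin{lemma}[A Field that Resists Short Lists]\label{lem:tree}
Let $c_1,\dots,c_n$ and $\gamma$ be as in Theorem~\ref{thm:nash}, and let $H=\lceil1024\,k\ln(2k)/\gamma^2\rceil$. In time polynomial in the input length and in $(8n)^{H^2}$, one can construct a dimension $m\le3n(8n)^H$, a polytope $U=\{u:|a_i(u)|\le1\text{ for all }i\}\subseteq[-1,1]^m$, and a polynomial map $F:\R^m\to\R^m$ such that:
\begin{enumerate}
\item There are at most $2m$ functions $a_i$, all with coefficients in $\{-1,0,1\}$. Some point $u_0$ has $|a_i(u_0)|\le1-(4n)^{-H}$ for all $i$.
\item $F$ has degree at most $2H$, and the absolute values of its coefficients sum to at most $2m$.
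\item Suppose $u^1,\dots,u^k\in U$ satisfy $\min_hF(u^h)\cdot(u^h-v)\le3$ for every $v\in U$. Then a $\gamma$-equilibrium can be computed from $u^1,\dots,u^k$ in polynomial time.
\end{enumerate}
\end{lemma}

The construction places a strategy profile at every node of a tree of depth $H$. A walk down the tree tests one player at each node and observes two random bits about that player. These observations carry at most $\ln k$ nats of information about which of the $k$ points is in use. At most depths, the comparator can therefore act as though it knew the point. The proof is in Appendix~\ref{app:hard}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given an instance of the problem in Theorem~\ref{thm:nash}, take $U$ and $F$ from Lemma~\ref{lem:tree}. Apply Lemma~\ref{lem:poly} with $K=2H$ and $M=2m$. Together with the functions $a_i$, this gives a ratio system with $R=m+2$ and some $N$ and $\kappa$. Let
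\[
\eta=\min\Big\{\kappa,\ \frac1{8(N+1)},\ \frac{(4n)^{-H}}{4M}\Big\},
\]
and take $D,B,\epsilon$ from Theorem~\ref{thm:encode}. Since $k$ is fixed, $d=m+1$, $B$ and $1/\epsilon$ are polynomial in $n$.

Run the assumed algorithm on $D$, and suppose it succeeds. Keep the vectors of its list that are nonzero multiples of some $(1,u)$ with $u\in U$. Call the resulting points $u^1,\dots,u^k$, repeating points if there are fewer than $k$. There is at least one, by Theorem~\ref{thm:encode} applied to $u_0\in U_\eta$.

Fix $v\in U$ and put $\tilde v=(1-\frac1{2M})v+\frac1{2M}u_0$. Then $|a_i(\tilde v)|\le1-(4n)^{-H}/(2M)\le1-2\eta$, so $\tilde v\in U_\eta$. By Theorem~\ref{thm:encode}, some $h$ has $\Pi(u^h,\tilde v)\ge-\eta\ge-\kappa$. By Lemma~\ref{lem:poly},
\[
F(u^h)\cdot(u^h-\tilde v)\le2.
\]
Since $\|F(u^h)\|_1\le M$ and $\|\tilde v-v\|_\infty\le1/M$, we get $F(u^h)\cdot(u^h-v)\le3$. This holds for every $v\in U$, so Lemma~\ref{lem:tree} yields a $\gamma$-equilibrium.
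\end{proof}

For growing $k$, all parameters of the reduction are $n^{\poly(k)}$, and $\log d=O(k\log(2k)\log n)$. Fix $c>0$ and take $k=\lceil(\log n)^{2/c}\rceil$. The same proof then rules out lists of length $(\log d)^{1-c}$, unless \PPAD{} has randomized quasi-polynomial-time algorithms.

\section{Efficient Omniprediction without Norm Bounds}\label{sec:alg}

In this section we show that $d+1$ indices can be found efficiently. Here $n$ denotes the sample size. The proofs are in Appendix~\ref{app:alg}.

\begin{theorem}[Omniprediction with $d+1$ SIMs]\label{thm:alg}
There is an algorithm that takes a sample $S$ of $n$ rational examples, runs in time polynomial in its bit length, and outputs at most $d+1$ SIMs $p_j$ with probability weights $\pi_j$. Let $S$ be drawn i.i.d.\ from $D$, and write $\overline\Loss_g=\sum_j\pi_j\Loss_g(f'\circ p_j\,;D)$.
\begin{enumerate}
\item[(a)] For every $A>0$, $g\in\G_A$ and $\w\in\R^d$, we have $\ex[\overline\Loss_g]\le\Loss_g(\w\,;D)+O(A\sqrt{d/n})$.
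\item[(b)] Suppose $\|\x\|_2\le1$ almost surely. With probability at least $1-\delta$, for all $g\in\G_B$ and $\|\w\|_2\le B$,
\[
\overline\Loss_g\le\Loss_g(\w\,;D)+O\big(B\sqrt{(d+\log(1/\delta))/n}\big).
\]
In particular, the directions of the $p_j$ form an omnipredicting list with this error.
\item[(c)] Let $D$ be arbitrary, and mix the outputs of $T$ independent runs uniformly. With probability at least $1-\delta$, for all $A>0$, $g\in\G_A$ and $\w\in\R^d$, the loss of the mixture is at most
\[
\Loss_g(\w\,;D)+O\big(A\sqrt{d/n}+A\sqrt{\log(2/\delta)/T}\big).
\]
\end{enumerate}
\end{theorem}

The norm of $\w$ disappears because the algorithm satisfies calibration and multiaccuracy exactly on the sample.

\begin{lemma}[Exact Calibrated Multiaccuracy]\label{lem:exact}
Given $S$, one can compute in polynomial time at most $d+1$ SIMs $p_j$ and probability weights $\pi_j$ such that, for all $\w\in\R^d$ and all $\phi:[0,1]\to\R$,
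\begin{equation}\label{eq:exact}
\sum_j\pi_j\ex_S\Big[(p_j(\x)-y)\big(\phi(p_j(\x))-\w\cdot\x\big)\Big]=0.
\end{equation}
\end{lemma}

Combining the lemma with the bi-Lipschitz perturbation argument of \cite{GGKS23} gives a proper agnostic learner.

\begin{theorem}[Proper Agnostic Learning of SIMs]\label{thm:agnostic}
Let $\hat p$ be the component $p_j$ with the least squared error on $S$. Let $\sigma:\R\to\R$ be non-decreasing and $1$-Lipschitz, and let $\w\in\R^d$. Put $\opt=\err(\sigma(\w\cdot\x))$, and suppose $\beta^2=\mathrm{Var}(\w\cdot\x)$ is finite. Then
\[
\ex[\err(\hat p)]\le24\big(\opt+\beta\sqrt{\opt}\big)+O\big(\sqrt{d/n}\big).
\]
\end{theorem}

Under the assumptions of \cite{GGKS23} we have $\beta\le B\sqrt\lambda$. Theorem~\ref{thm:agnostic} needs a second moment only in the direction of $\w$.

\appendix

\section{Proofs from Section~\ref{sec:encoding}}\label{app:encoding}

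\subsection{Proof of Theorem~\ref{thm:encode}}

Before the final scaling we have $\|\x\|_2\le X$, and we work with these unscaled features. Fix $v\in U_\eta$. Our comparator is the score $(1,v)\cdot\x$. After scaling, its weight vector has norm at most $X\sqrt{m+1}\le B$.

\paragraph{The activation.}
For $|t|\le4$, define
\[
g'(10i+t)=\begin{cases}\theta_i+\max\{-\eta,\min\{t,\eta\}\}&\text{if }i\le N_1,\\ \theta_i+\delta t/Q_i(v)&\text{if }i>N_1.\end{cases}
\]
Let $g'=0$ on $(-\infty,0]$ and $g'=1$ on $[10(N+1),\infty)$, and interpolate linearly elsewhere. On the $i$th window, $g'$ is within $\eta$ of $\theta_i$, because $8\delta\le\eta$. Consecutive values $\theta_i$ differ by at least $8\eta$, and the windows are at distance at least $2$ from each other. Hence $g'$ is non-decreasing and $1$-Lipschitz, and $g\in\G_B$.

For $t\in\R$ let $\psi_i(t)=\int_0^t(g'(10i+r)-\theta_i)\,dr$, a convex function. Then
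\[
\ell_g(y,10i+t)=\ell_g(y,10i)+\psi_i(t)-(y-\theta_i)t.
\]
The first term does not depend on the prediction. We call the expectation of the other two terms, conditioned on group $i$, the \emph{reduced loss} on that group.

Consider any measurable function of a score $\w\cdot\x$, and let $\mu=\ex[y-\theta_i\mid\w\cdot\x,\ \text{group }i]$. Its reduced loss is at least $\ex[\min_t(\psi_i(t)-\mu t)]$. On a guard group $|\mu|\le\eta$, and the minimum is attained at $t=\mu$. On a signal group $|\mu|\le\sqrt2\,\delta$, and the minimum is attained at $t=Q_i(v)\mu/\delta\in[-4,4]$. So the reduced loss is at least
\begin{equation}\label{eq:bayes}
-\tfrac12\ex[\mu^2]\ \text{ on a guard group},\qquad-\frac{Q_i(v)}{2\delta}\ex[\mu^2]\ \text{ on a signal group}.
\end{equation}

\paragraph{The comparator.}
On a guard group its offset is $t=s(1-\eta)+\zeta a_i(v)$, so $\eta\le st\le2$. In this range $\psi_i(t)=\eta|t|-\eta^2/2$, and the reduced loss equals $-\eta^2/2$. By \eqref{eq:bayes}, no function of any score does better on this group.

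On a signal group its offset is $t=Q_i(v)z_1+\tau P_i(v)z_2\in[-4,4]$, where $\psi_i(t)=\delta t^2/(2Q_i(v))$. We have $\ex[z_1^2]=\ex[z_2^2]=\frac14$ and $\ex[z_1z_2]=0$. The reduced loss is therefore
\begin{equation}\label{eq:comp}
\frac\delta4\left(\frac{Q_i(v)^2+\tau^2P_i(v)^2}{2Q_i(v)}-Q_i(v)-\tau P_i(v)\right)\le\frac\delta4\left(-\frac{Q_i(v)}2-\tau P_i(v)+\tau^2\right)\le0.
\end{equation}

Call $\w$ \emph{feasible} if it is a nonzero multiple of $(1,u)$ with $u\in U$. Let $\Delta$ be the loss of a given function of $\w\cdot\x$ minus the loss of the comparator.

\paragraph{Infeasible directions.}
We claim that, on some guard group, $\mu=0$ with probability at least $\eta$. If $\w\cdot e_0=0$, the score is independent of $s$ on every guard group, and the claim is immediate. Otherwise we may rescale so that $\w=(1,u)$, and $|a_i(u)|>1$ for some $i$. Given $s$, the score on group $i$ is uniform on an interval with center $10i+s(1-\eta)$ and half-length $|a_i(u)|$. On the intersection of the two intervals, both signs are equally likely, so $\mu=0$. The intersection has probability $1-(1-\eta)/|a_i(u)|>\eta$, which proves the claim.

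By \eqref{eq:bayes}, the reduced loss on this group exceeds the comparator's by at least $\eta^3/2$. On a signal group $\ex[\mu^2]\le\delta^2/2$, so by \eqref{eq:bayes} and \eqref{eq:comp} the difference is at least $-3\delta/8$. Thus
\[
\Delta\ge\frac1N\Big(\frac{\eta^3}2-\frac{3N\delta}8\Big)\ge\frac{\eta^3}{4N}>\epsilon.
\]

\paragraph{Feasible directions.}
Let $\w=(1,u)$ with $u\in U$. On signal group $i$, knowing the score is equivalent to knowing $z_1+rz_2$, where $r=\tau P_i(u)/Q_i(u)$ satisfies $|r|\le2\tau$. By the reflection symmetry of the disk, the conditional mean of $(z_1,z_2)$ is its orthogonal projection onto the line spanned by $(1,r)$. Hence
\[
\ex[\mu^2]=\frac{\delta^2}4\cdot\frac{(1+r)^2}{1+r^2}\le\frac{\delta^2}4\big(1+2r+2|r|^3\big).
\]
By \eqref{eq:bayes}, the reduced loss is at least
\[
-\frac\delta4\left(\frac{Q_i(v)}2+\tau\frac{P_i(u)}{Q_i(u)}Q_i(v)+12\tau^3\right).
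\]
Subtracting \eqref{eq:comp} and using $12\tau\le1$, the difference on this group is at least $\frac{\delta\tau}4(-\Pi_{P_i,Q_i}(u,v)-2\tau)$. The differences on guard groups are non-negative. Averaging over the groups gives
\[
\Delta\ge\frac{\delta\tau}{4N}\Big(-\Pi(u,v)-\frac\eta2\Big).
\]

An $(\epsilon,B)$-list contains a direction for which some function has $\Delta\le\epsilon$. That direction must be feasible, and the last display together with \eqref{eq:params} gives $\Pi(u,v)\ge-\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:poly}}

For a polynomial $\Phi$, write $\partial\Phi=\nabla\Phi(u)\cdot(v-u)$. The product rule gives
\[
\Phi(u)(v_j-u_j)=\partial(u_j\Phi)-u_j\,\partial\Phi.
\]
Apply this to each monomial $\Phi$ of each coordinate $F_j$. Then expand every non-constant monomial that appears under $\partial$ by the polarization identity
\[
u_{i_1}\cdots u_{i_r}=\frac{r^r}{2^r\,r!}\sum_{s\in\{\pm1\}^r}s_1\cdots s_r\Big(\frac1r\sum_{l=1}^rs_lu_{i_l}\Big)^r.
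\]
This writes $F(u)\cdot(v-u)$ as a linear combination of $(2m)^{O(K)}$ terms of the form
\[
T(u,v)=P(u)\,a(u)^{r-1}\big(a(v)-a(u)\big).
\]
Here $1\le r\le K+1$, $P\in\{1,u_1,\dots,u_m\}$, and $a$ is linear with $|a|\le1$ on the cube. The absolute values of the coefficients in this combination sum to at most $2^{O(K)}M$.

Fix one such term and $u,v\in[-1,1]^m$. For $0\le\alpha\le\frac12$, let
\[
\varphi(\alpha)=\Pi_{P,1+\alpha a}(u,v)=P(u)-P(v)+P(u)\big(a(v)-a(u)\big)\frac{\alpha}{1+\alpha a(u)}.
\]
Then $\varphi^{(r)}(\alpha)=(-1)^{r-1}r!\,T(u,v)(1+\alpha a(u))^{-r-1}$. Let $0<\alpha_0\le\frac1{2(K+1)}$. By the mean value theorem for finite differences, there is $\alpha\in[0,r\alpha_0]$ with
\[
\frac1{r!\,\alpha_0^r}\sum_{l=0}^r(-1)^{l+1}\binom rl\,\Pi_{P,1+l\alpha_0a}(u,v)=\frac{T(u,v)}{(1+\alpha a(u))^{r+1}}.
\]
Since $|T|\le2$, the right side differs from $T(u,v)$ by at most $2^{O(K)}\alpha_0$.

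Take $\alpha_0=2^{-CK}/M$ for a large enough absolute integer $C$, and sum over the terms. We obtain
\[
\Big|\sum_ib_i\,\Pi_{P_i,Q_i}(u,v)-F(u)\cdot(v-u)\Big|\le1,\qquad|b_i|\le(2^KM)^{O(K)},
\]
where $|P_i|\le1$ and $\frac12\le Q_i\le\frac32$ on the cube. Set $\kappa=1/\max\{1,\max_i|b_i|\}$. Since $\Pi_{P,Q}$ is linear in $P$, replacing each $P_i$ by $\kappa b_iP_i$ completes the proof. \qed

\section{Proofs from Section~\ref{sec:hard}}\label{app:hard}

\subsection{Proof of Lemma~\ref{lem:tree}}

\paragraph{The polytope.}
A \emph{test} is a pair $t=(j,s)\in[n]\times\{\pm1\}$, and an \emph{observation} is a vector $o\in\{\pm1\}^2$. A \emph{node} of depth $l$, for $0\le l<H$, is a sequence of $l$ pairs $(t,o)$. There are at most $(8n)^H$ nodes.

A point $u=(\xi,q)$ has a profile $\xi_b\in\R^n$ for each node $b$, and a number $q_{b,t}$ for each node and test. Put $\bar q_b=1$ at the root, and $\bar q_b=q_{b',t}$ when $b=(b',t,o)$. The polytope $U$ is defined by
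\[
\xi_b\in[-1,1]^n,\qquad q_{b,t}\ge0,\qquad\sum_tq_{b,t}\le\bar q_b.
\]
These constraints imply $q_{b,t}\le1$. They are equivalent to $|a(u)|\le1$ for all of the functions
\[
\xi_{b,j},\qquad1-q_{b,t},\qquad1-\bar q_b+\sum_tq_{b,t}.
\]
Let $u_0$ have $\xi=0$, and $q_{b,t}=(4n)^{-l-1}$ at depth $l$. There are $2n$ tests, so $\bar q_b-\sum_tq_{b,t}=\frac12(4n)^{-l}$ at this point. This proves item 1.

\paragraph{The field.}
The \emph{view} of player $j$ at node $b$ is $V_{b,j}=(\xi_{b,j},c_j(\xi_b))\in[-1,1]^2$. A view $V$ generates an observation with mean $V$, according to
\[
\nu(o\mid V)=\tfrac14(1+o_1V_1)(1+o_2V_2).
\]
Define $\omega_b=1$ at the root, and $\omega_{(b,(j,s),o)}=\omega_b\,\nu(o\mid V_{b,j})$. The gain of the test $t=(j,s)$ at node $b$ is
\[
G_{b,t}=c_j(\xi_b)(\xi_{b,j}-s).
\]
It is a $3$-Lipschitz function of $V_{b,j}$. The coordinates of $F$ are
\[
F_{\xi_{b,j}}=\omega_b\,c_j(\xi_b)\big(q_{b,(j,1)}+q_{b,(j,-1)}\big),\qquad F_{q_{b,t}}=-\omega_b\,G_{b,t}.
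\]
Each has degree at most $2H$. The absolute values of the coefficients of $c_j$ sum to $\max_\xi|c_j(\xi)|\le1$. So the corresponding sum is at most $1$ for $\omega_b$, and at most $2$ for each coordinate of $F$. This proves item 2.

For $v=(\xi',q')$, the terms $\omega_bq_{b,t}c_j(\xi_b)\xi_{b,j}$ in $F(u)\cdot u$ cancel, leaving
\begin{equation}\label{eq:regret}
F(u)\cdot(u-v)=\underbrace{\sum_{b,\,t=(j,s)}q_{b,t}\,\omega_b\,c_j(\xi_b)(s-\xi'_{b,j})}_{I(u,\xi')}+\underbrace{\sum_{b,\,t}q'_{b,t}\,\omega_b\,G_{b,t}}_{J(u,q')}.
\end{equation}
Here $\omega_b$ and $G_{b,t}$ are evaluated at $u$.

\paragraph{Reduction to a mixture.}
Let $u^1,\dots,u^k$ be as in item 3. A superscript $h$ denotes evaluation at $u^h$. The quantity $F(u^h)\cdot(u^h-v)$ is affine in $v$. By the minimax theorem, there is a distribution $\pi$ on $[k]$ with
\begin{equation}\label{eq:mix}
\ex_{h\sim\pi}\big[F(u^h)\cdot(u^h-v)\big]\le3\qquad\text{for all }v\in U.
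\end{equation}
We show that one of the profiles $\xi^h_b$ is a $\gamma$-equilibrium, so that it can be found by checking them all. Suppose that none is. We will construct a point $v$ that violates \eqref{eq:mix}.

\paragraph{An information bound.}
Consider any random walk of the following kind. Draw $h\sim\pi$ and start at the root. At the current node $b_l$, either stop or choose a test $(j_l,s_l)$, by a randomized rule that may depend on $h$ and $b_l$. Then draw $o_l$ from $\nu(\cdot\mid V_l)$, where $V_l=V^h_{b_l,j_l}$, and move to the corresponding child. The walk makes at most $H$ tests. Let $\bar V_l=\ex[V_l\mid b_l,j_l]$, and set $V_l=\bar V_l=0$ after the walk stops.

Given $(h,b_l,j_l)$, the observation $o_l$ has mean $V_l$. Given only $(b_l,j_l)$, it has mean $\bar V_l$. By Pinsker's inequality, the conditional mutual information satisfies
\[
\mathrm I(h\,;o_l\mid b_l,j_l)\ge\tfrac12\ex\|V_l-\bar V_l\|_\infty^2\ge\tfrac14\ex\|V_l-\bar V_l\|_2^2.
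\]
List the transcript of each step in the order $j_l,o_l,s_l$. By the chain rule, the left sides sum to at most the entropy of $h$. Hence
\begin{equation}\label{eq:info}
\sum_{l=0}^{H-1}\ex\|V_l-\bar V_l\|_2^2\le4\ln k.
\end{equation}

\paragraph{Choosing $\xi'$.}
Use the walk that chooses test $t$ at node $b$ with probability $q^h_{b,t}/\bar q^h_b$, and stops with the remaining probability. Given $h$, it reaches $b$ and chooses $t$ with probability $q^h_{b,t}\omega^h_b$.

Let $\bar c_{b,j}$ be the conditional mean of $c_j(\xi^h_b)$, given that the walk reaches $b$ and tests player $j$ there. Set $\xi'_{b,j}=-\sign(\bar c_{b,j})$, with $\sign(0)=1$. If this event has probability zero, set $\xi'_{b,j}=0$. For all real $c,\bar c$ and $s\in\{\pm1\}$,
\[
c\,(s+\sign(\bar c))\ge-|c|+c\sign(\bar c)\ge-2|c-\bar c|.
\]
Therefore, by Cauchy--Schwarz and \eqref{eq:info},
\begin{equation}\label{eq:I}
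\ex_h[I(u^h,\xi')]\ge-2\sum_l\ex\|V_l-\bar V_l\|_2\ge-4\sqrt{H\ln k}.
\end{equation}

\paragraph{Choosing $q'$.}
At each node $b$, let $h(b)$ maximize $\pi_h\omega^h_b$. The profile $\xi^{h(b)}_b$ is not a $\gamma$-equilibrium, so some test $t(b)$ has $G^{h(b)}_{b,t(b)}>\gamma$. Working down from the root, set $q'_{b,t}=\bar q'_b\,\ind\{t=t(b)\}$. Then $v=(\xi',q')$ lies in $U$.

Now use the walk that always chooses $t(b)$. Its expected total gain is $\ex_h[J(u^h,q')]$. Given that it reaches $b$, the posterior of $h$ is proportional to $\pi_h\omega^h_b$. In particular $h(b)$ has posterior probability at least $1/k$.

Let $\sigma_b^2=\ex[\|V_l-\bar V_l\|_2^2\mid b_l=b]$. The view under $h(b)$ is within $\sqrt k\,\sigma_b$ of $\bar V_l$, and the actual view is within $\sigma_b$ of $\bar V_l$ on average. Since the gain is $3$-Lipschitz in the view, the expected gain at $b$ is at least $\gamma-6\sqrt k\,\sigma_b$. Applying Cauchy--Schwarz and \eqref{eq:info} to this walk gives
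\begin{equation}\label{eq:J}
\ex_h[J(u^h,q')]\ge\gamma H-12\sqrt{kH\ln k}.
\end{equation}

Combining \eqref{eq:regret}, \eqref{eq:I} and \eqref{eq:J} with the choice of $H$, we get
\[
\ex_h\big[F(u^h)\cdot(u^h-v)\big]\ge\gamma H-16\sqrt{kH\ln k}\ge\frac{\gamma H}2>3.
\]
This contradicts \eqref{eq:mix} and proves item 3. \qed

\section{Proofs from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:exact}}

For rational $\w$, let $p_\w$ be the isotonic regression of $y$ on $\w\cdot\x$ over $S$. That is, $p_\w$ is the least squares fit by a non-decreasing function of the score, extended to all scores as a step function. It can be computed in polynomial time. On each of its level sets in $S$, it equals the average label. Hence $p_\w$ is a SIM, and
\begin{equation}\label{eq:cal}
\ex_S[(p_\w(\x)-y)\,\phi(p_\w(\x))]=0\qquad\text{for every }\phi.
\end{equation}
Let $\Gamma(\w)=\ex_S[(p_\w(\x)-y)\,\x]$. For $t>0$, the function $p_\w(\x)+t\,\w\cdot\x$ is also non-decreasing in the score. Optimality of $p_\w$ therefore gives $\Gamma(\w)\cdot\w\ge0$.

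Each value of $\Gamma$ is determined by a partition of $S$. So there are finitely many values, and their bit lengths are polynomial in that of $S$. Consider the system of inequalities $\Gamma\cdot z\le-1$ in the unknown $z\in\R^d$, with one inequality for each value $\Gamma$. Every rational point $z$ violates the inequality given by $\Gamma(z)$. Thus the system is infeasible and has a polynomial-time separation oracle.

Run the ellipsoid method \cite[Chapter~6]{GLS88} with this oracle. It declares infeasibility after polynomially many queries $\w_1,\w_2,\dots$. The same run is valid for the subsystem consisting of the returned inequalities, so this subsystem is infeasible too. By Farkas' lemma, there are probability weights with $\sum_j\pi_j\Gamma(\w_j)=0$. Linear programming finds a basic solution, which has at most $d+1$ nonzero weights. With $p_j=p_{\w_j}$, this identity and \eqref{eq:cal} give \eqref{eq:exact}. \qed

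\subsection{Proof of Theorem~\ref{thm:alg}}

The algorithm is that of Lemma~\ref{lem:exact}. The convex function $\ell_g(y,\cdot)$ has derivative $p-y$ at $f'(p)$, so
\[
\ell_g(y,f'(p))-\ell_g(y,\w\cdot\x)\le(p-y)\big(f'(p)-\w\cdot\x\big).
\]
Averaging and using \eqref{eq:exact} with $\phi=f'$, we obtain
\begin{equation}\label{eq:emp}
\sum_j\pi_j\Loss_g(f'\circ p_j\,;S)\le\Loss_g(\w\,;S)\qquad\text{for all }A>0,\ g\in\G_A,\ \w\in\R^d.
\end{equation}

Let $Z$ be the largest difference between the empirical and population means of $\ind\{\x\in C\}$ or $y\ind\{\x\in C\}$, over all open or closed halfspaces $C$ and $C=\R^d$. Since $y=\int_0^1\ind\{y>r\}\,dr$, the standard VC bounds apply. They give $\ex[Z]=O(\sqrt{d/n})$, and $Z=O(\sqrt{(d+\log(1/\delta))/n})$ with probability at least $1-\delta$.

If $c:\R^d\to[-A,A]$ is a non-decreasing function of a linear score, then
\begin{equation}\label{eq:layer}
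\ell_g(y,c(\x))=g(-A)+Ay+\int_{-A}^A(g'(t)-y)\,\ind\{c(\x)>t\}\,dt.
\end{equation}
Each set $\{c>t\}$ is a halfspace, the empty set, or $\R^d$. Hence $|\Loss_g(c\,;S)-\Loss_g(c\,;D)|\le5AZ$. Applying this to $c=f'\circ p_j$ in \eqref{eq:emp} gives
\[
\overline\Loss_g\le\Loss_g(\w\,;S)+5AZ.
\]
Taking expectations proves (a). In the setting of (b), the same deviation bound applies to $c(\x)=\w\cdot\x$ with $A=B$. This gives $\overline\Loss_g\le\Loss_g(\w\,;D)+10BZ$.

For (c), let $\mu_r$ be the law of $(p_j(\x),y)$ in run $r$, where $j\sim\pi$ and $(\x,y)\sim D$. These are i.i.d.\ random probability measures on $[0,1]^2$. Let $Z'$ be the largest deviation of $\frac1T\sum_r\mu_r$ from its mean, over the functions $\ind\{p\in I\}$ and $y\ind\{p\in I\}$ with $I$ a half-line. By Jensen's inequality, $\ex[Z']$ can only increase if each $\mu_r$ is replaced by one point drawn from it. So $\ex[Z']=O(1/\sqrt T)$. By McDiarmid's inequality, $Z'=O(\sqrt{\log(2/\delta)/T})$ with probability at least $1-\delta$. By \eqref{eq:layer}, for every $g\in\G_A$ the loss of the mixture is within $5AZ'$ of its expectation. Now apply (a). \qed

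\paragraph{Finite precision.}
Part (b) also yields a list when real features are available only to finite precision. Add independent noise to each $\x$, uniform in a ball of radius $r\ll\epsilon/B$, and round with error $r'\ll r\epsilon/(B\sqrt d)$. Rounding changes membership in any fixed halfspace with probability $O(\sqrt d\,r'/r)$. By \eqref{eq:layer}, it changes the loss of each component by $O(B\sqrt d\,r'/r)$. By convexity, averaging $f'\circ p_j$ over the noise gives a function of $\w_j\cdot\x$ with no larger loss. The comparator's loss changes by at most $B(r+r')$.

\subsection{Proof of Theorem~\ref{thm:agnostic}}

Write $z=\w\cdot\x$ and fix $\alpha\in(0,1]$. The function $\varphi(t)=\sigma(t)+\alpha(t-\ex_D[z])$ is a bijection of $\R$ whose difference quotients lie in $[\alpha,2]$. Let $e=\ex_S[(\varphi(z)-y)^2]$. Its expectation over $S$ is at most $2\opt+2\alpha^2\beta^2$.

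Let $\widetilde{\mathbb E}$ denote the average over $j\sim\pi$ and over $S$, and write $p=p_j(\x)$. Define
\[
W=\widetilde{\mathbb E}\big[(\varphi(z)-p)(z-\varphi^{-1}(p))\big].
\]
The bounds on the difference quotients give
\[
\alpha\,\widetilde{\mathbb E}\big[(z-\varphi^{-1}(p))^2\big]\le W,\qquad\widetilde{\mathbb E}\big[(\varphi(z)-p)^2\big]\le2W.
\]
By \eqref{eq:exact} with $\phi=\varphi^{-1}$, followed by Cauchy--Schwarz,
\[
W=\widetilde{\mathbb E}\big[(\varphi(z)-y)(z-\varphi^{-1}(p))\big]\le\sqrt{eW/\alpha}.
\]
So $W\le e/\alpha$, and
\[
\ex_S[(y-\hat p(\x))^2]\le\widetilde{\mathbb E}[(y-p)^2]\le2e+4W\le6e/\alpha.
\]
The expected empirical error of $\hat p$ is thus at most $12(\opt/\alpha+\alpha\beta^2)$ for every $\alpha\in(0,1]$. The infimum of this expression is at most $24\max\{\opt,\beta\sqrt\opt\}$.

Finally,
\[
(y-\hat p(\x))^2=y^2+\int_0^12(t-y)\,\ind\{\hat p(\x)>t\}\,dt.
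\]
The empirical mean of $y^2$ is unbiased. The empirical and population means of the integral differ by at most $4Z$. Since $\ex[Z]=O(\sqrt{d/n})$, the theorem follows. \qed

\end{document}
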